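\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newcommand{\E}{\mathcal{E}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\fin}{f^{\mathrm{in}}}
\newcommand{\fout}{f^{\mathrm{out}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Pop}{\Pi^{\mathrm{op}}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{The Price of Monotonicity in the Control\\ of Dynamical Transportation Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how close a monotone state feedback that does not know the inflows can come to the optimal equilibrium of a dynamical transportation network, in the framework of Lovisari, Como, Rantzer, and Savla. Demands are linear, supplies are affine, inflows are constant, and the cost is the long-run number of vehicles. The feedback is given roads $\gamma\ge1$ times wider than those available to the optimum. The price of monotonicity is the best cost ratio that one feedback can guarantee for all the inflows that the optimum can serve.

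First, we prove lower bounds. For $\gamma<2$ the price is unbounded already on networks of four cells. For every $\eps>0$, it is at least $N^{1-\eps}$ on some acyclic merge-diverge networks with at most $N$ junctions and on-ramps in total, for large $N$, even when $\gamma$ is a small power of $N$. These networks have junctions of large degree, and a non-monotone feedback achieves ratio $3/2$ on them when $\gamma\ge2$. A weaker polynomial bound holds for all order-preserving feedbacks, including centralized ones.

Then, we synthesize monotone feedbacks that nearly match these bounds. For $\gamma\ge2$ the price is at most ten times the number of cells, and for fixed $\gamma>2$ it is $O(N)$ on merge-diverge networks. On this class, the worst-case price is therefore infinite for $\gamma<2$ and $N^{1+o(1)}$ for every fixed $\gamma>2$.
\end{abstract}

\section{Introduction}

A traffic controller is expected to keep the network stable and to keep travel times short, usually without accurate knowledge of the travel demand. For macroscopic models such as the Cell Transmission Model \cite{Daganzo}, monotonicity is a standard route to the first goal and convex optimization is a standard route to the second. This paper asks whether the two can be combined.

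Both appear in the work of Lovisari, Como, Rantzer, and Savla \cite{LCRS}. Its stability theory concerns \emph{monotone} networks, where adding vehicles to a cell never lowers the inflow of another cell and never raises the outflow of another cell. Its control theory computes an optimal equilibrium by a convex program and implements it through constant speed limits, turning preferences, or supply thresholds. For one known inflow vector the two parts fit together, since the optimally controlled network can be taken to be monotone. The controls, however, must be recomputed whenever the inflows change. The natural improvement would be a single monotone state feedback that is nearly optimal for all inflows.

We show that no such improvement exists in general, and we determine the exponent of the loss. We use linear demands, affine supplies, and constant inflows. The cost is the long-run number of vehicles, which for given inflows is proportional to the mean travel time. In order to separate the effect of monotonicity from that of operating close to capacity, we give the feedback roads that are $\gamma$ times wider than those of the optimum, in the spirit of \cite{RT}. We call the best achievable cost ratio the \emph{price of monotonicity}.

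The loss has a simple cause. A monotone junction can steer traffic away from a road that it would otherwise use only if vehicles stand on that road. Suppose that two inflow patterns require an on-ramp to use two different roads. We show that, in one of the two patterns, both roads must then be occupied. We construct networks in which a typical on-ramp faces almost $N$ such patterns, even after the roads have been widened. Most vehicles in these networks end up standing in queues whose only function is to redirect other vehicles.

Earlier results on monotone feedback are largely positive. Monotone distributed routing is throughput optimal in the flow networks of \cite{CLS}. Decentralized feedback can also reach flows that minimize a convex \emph{flow} cost under unknown inflows \cite{BBGP}, and the dual ascent dynamics that does so is monotone \cite[Example~1]{Como}. There, the cell volumes act as Lagrange multipliers and do not enter the cost, whereas here they are the cost. Back-pressure routing \cite{TE} is known to create long queues \cite{BSS}, and Coogan and Arcak \cite{CA} observed that ramp metering owes its effectiveness to a failure of monotonicity. To the best of our knowledge, no lower bound on travel time was known for the whole class of monotone feedbacks.

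Some of our tools come from graph theory. The networks in the lower bounds are fractional relatives of the matching contractors of Assadi, Bernstein, Langley, Lau, and Wang \cite{ABLLW}; see also \cite{HMT}. One construction adapts the use of lattice points and the parallelogram law by Alon, Moitra, and Sudakov \cite{AMS}. The other uses set families with small intersections, as in \cite{ABLLW,FLNRRS}. The feedback in the upper bound is a nonlinear form of back-pressure. Its design extends an argument on flow preservers \cite[Lemma~12]{BCDW} to graphs with costs and capacities.

Our contributions are the following. Let $N$ count junctions and on-ramps. For $\gamma<2$, the price is unbounded with $N=3$ (Proposition~\ref{prop:two}). For $\gamma$ up to a small power of $N$, it can be as large as $N^{1-\eps}$ (Theorem~\ref{thm:lower}). It remains polynomial if the closed loop is only required to preserve order (Theorem~\ref{thm:op}). For $\gamma\ge2$, an unrestricted feedback loses at most a factor $3/2$ on the networks of both theorems (Proposition~\ref{prop:free}), so ignorance of the inflows alone does not explain the loss. Conversely, for fixed $\gamma>2$, a monotone feedback achieves ratio $O(N)$ on every merge-diverge network (Theorem~\ref{thm:upper}).

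The remainder of this section fixes notation. Section~\ref{sec:model} describes the model and defines the price of monotonicity. Section~\ref{sec:lower} contains the lower bounds, Section~\ref{sec:upper} the control synthesis, and Section~\ref{sec:concl} the conclusions. Three proofs are deferred to Appendix~\ref{app}.

\subsection{Notation}

Inequalities between vectors hold entrywise. For a vector $x$ and a set $A$ of indices, $x(A):=\sum_{a\in A}x_a$, and $\one_A$ is the indicator vector of $A$. The all-one vector is $\one$. We write $\|x\|$ and $\|x\|_1$ for the Euclidean and $\ell_1$ norms, and $a^+:=\max\{a,0\}$. The set of cells immediately downstream of a cell $i$ is $\E_i^+$.

\section{Dynamical transportation networks under feedback}
\label{sec:model}

As in \cite{LCRS}, a network is a directed multigraph without self-loops, whose links form the set $\E$ of \emph{cells}. One node stands for the external world. The cells leaving it are the on-ramps $\R$, and those entering it are the off-ramps $\R^o$. The other nodes are \emph{junctions}, and each has at least one incoming and one outgoing cell. A junction is a \emph{merge} if it has one outgoing cell, and a \emph{diverge} if it has one incoming cell and several outgoing ones. A network is \emph{merge-diverge} if it has no other junctions. We let $n:=|\E|$, and call the total number of junctions and on-ramps the \emph{size} of the network.

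The state $\rho_i$ is the volume of vehicles on cell $i$. Demand, supply, and capacity are
\[
d_i(\rho_i)=v_i\rho_i\,,\qquad s_i(\rho_i)=w_i(B_i-\rho_i)\,,\qquad C_i=\frac{v_iw_iB_i}{v_i+w_i}\,,
\]
with positive parameters. On-ramps have $B_i=+\infty$ and no supply constraint. The state space is $\X:=\{\rho\in\RR_+^\E:\rho\le B\}$. For $i\notin\R^o$, the turning preferences $R_{ij}\ge0$ are supported on $j\in\E_i^+$ and sum to one. A pair $(i,j)$ with $R_{ij}>0$ is a \emph{turn}. We assume that an off-ramp can be reached from every cell through turns.

\begin{definition}
A \emph{feedback} is a family of Lipschitz functions $f_{ij}:\X\to\RR_+$, one for each turn, such that
\begin{equation}\label{eq:adm}
f_{ij}(\rho)\le R_{ij}d_i(\rho_i)\,,\qquad \sum\nolimits_i f_{ij}(\rho)\le s_j(\rho_j)\,.
\end{equation}
\end{definition}

Given a constant inflow vector $\lambda\in\RR_+^\R$, the closed loop is
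\begin{equation}\label{eq:ode}
\dot\rho_i=g_i(\rho):=\fin_i(\rho)-\fout_i(\rho)\,,\qquad i\in\E\,.
\end{equation}
Here $\fin_i=\lambda_i$ on on-ramps and $\fin_i=\sum_jf_{ji}$ elsewhere, while $\fout_i=d_i(\rho_i)$ on off-ramps and $\fout_i=\sum_jf_{ij}$ elsewhere. All the controls of \cite[Section~4]{LCRS} produce flows obeying \eqref{eq:adm}. Conversely, at each state, any such flows can be realized by speed limits and turning preferences as in \cite[Proposition~3]{LCRS}. A feedback may depend on all the network parameters, but not on $\lambda$.

\begin{definition}
A feedback is \emph{monotone} if, for all cells $i\ne j$,
\begin{equation}\label{eq:mono}
\fin_i\text{ is nondecreasing in }\rho_j\,,\qquad \fout_i\text{ is nonincreasing in }\rho_j\,.
\end{equation}
It is \emph{order-preserving} if any two solutions with inflows $\lambda\le\lambda'$ and initial states $\rho(0)\le\rho'(0)$ satisfy $\rho(t)\le\rho'(t)$ for all $t\ge0$.
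\end{definition}

Condition \eqref{eq:mono} is the monotonicity condition of \cite{LCRS}. Under a monotone feedback, order is preserved and the $\ell_1$ distance between two solutions with the same inflows is nonincreasing; see \cite[Theorem~1]{LCRS} and \cite[Theorem~6]{Como}.

Let $\Psi(\rho):=\sum_i\rho_i$. The cost of a feedback $f$ is
\[
J^f(\lambda):=\limsup_{t\to\infty}\Psi(\rho(t))\,,\qquad \rho(0)=0\,.
\]
For an order-preserving feedback the empty initial state is the most favorable one. Our upper bounds will hold for all initial states.

\begin{lemma}\label{lem:eq}
Let $f$ be order-preserving and $J^f(\lambda)<\infty$. Then the solution with $\rho(0)=0$ converges to an equilibrium $\rho^\lambda$, and $J^f(\lambda)=\Psi(\rho^\lambda)$. The same holds for every $\lambda'\le\lambda$, and $\rho^{\lambda'}\le\rho^\lambda$. At $\rho^\lambda$, the flow through a cell $i\notin\R$ is at most $\min\{d_i(\rho_i^\lambda),s_i(\rho^\lambda_i)\}\le C_i$.
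\end{lemma}
\begin{proof}
From $\rho(\tau)\ge0=\rho(0)$ we get $\rho(t+\tau)\ge\rho(t)$. The solution is thus nondecreasing and bounded, and its limit is an equilibrium. The other claims follow from order preservation and \eqref{eq:adm}.
\end{proof}

We now describe the benchmark. A \emph{routing} of $\lambda$ is a vector $y\ge0$ of flows on the turns, with outflow $\lambda_r$ from each on-ramp $r$, that is conserved at all cells outside $\R\cup\R^o$. Its \emph{throughputs} are $h_r=\lambda_r$ for $r\in\R$ and $h_j=\sum_iy_{ij}$ otherwise. The equilibrium selection problem of \cite[Section~4.1]{LCRS} minimizes $\Psi(x)$ over $x\ge0$ and routings $y$ of $\lambda$, subject to
\[
y_{ij}\le R_{ij}d_i(x_i)\,,\qquad h_j\le s_j(x_j)\ \ (j\notin\R)\,,\qquad h_o\le d_o(x_o)\ \ (o\in\R^o)\,.
\]
Let $J^*(\lambda)$ be its value. For $\gamma\ge1$, put
\[
J_\gamma(\lambda):=J^*(\gamma\lambda)/\gamma\,,\qquad \Lambda_\gamma:=\{\lambda\ge0:J_\gamma(\lambda)<\infty\}\,.
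\]
Equivalently, $J_\gamma$ is the optimal cost when every $B_i$ is replaced by $B_i/\gamma$, that is, when all roads are $\gamma$ times narrower. It is nondecreasing in $\gamma$. The set $\Lambda_\gamma$ is a polytope, on which $J_\gamma$ is convex and hence bounded. An optimal solution for the narrower network satisfies
\begin{equation}\label{eq:bench}
x_i\le\min\{J_\gamma(\lambda),B_i/\gamma\}\,,\qquad h_i\le v_ix_i\,,\qquad h_j\le C_j/\gamma\ \ (j\notin\R)\,.
\end{equation}

\begin{definition}
The \emph{price of monotonicity} of a network with widening $\gamma$ is
\[
\Pi_\gamma:=\inf_{f\text{ monotone}}\ \sup_{\lambda\in\Lambda_\gamma\setminus\{0\}}\frac{J^f(\lambda)}{J_\gamma(\lambda)}\,.
\]
The same infimum over order-preserving feedbacks is denoted by $\Pop_\gamma$.
\end{definition}

Clearly $\Pop_\gamma\le\Pi_\gamma$. In proving lower bounds we may assume that $J^f$ is finite on $\Lambda_\gamma$, so that Lemma~\ref{lem:eq} applies.

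\section{Lower bounds}
\label{sec:lower}

We begin with a small example. In it, the optimum stores many vehicles on a cell under light traffic and must keep that cell nearly empty under heavy traffic.

\begin{proposition}\label{prop:two}
Let $1\le\gamma<2$. Then $\Pop_\gamma$ is unbounded over acyclic merge-diverge networks with four cells and size three.
\end{proposition}
\begin{proof}
Choose $V>1$ such that $b:=V/(V+1)>\gamma/2$, and put $a:=b/V=1-b$. On-ramp $1$ feeds cell $2$, which diverges into off-ramps $3$ and $4$. For $\ell>0$, let
\begin{gather*}
v_1=1\,,\qquad (v_2,w_2,B_2)=(V,1,\gamma)\,,\qquad R_{23}=1-R_{24}=V^{-2}\,,\\
(v_3,w_3,B_3)=(1,1,2\gamma)\,,\qquad (v_4,w_4,B_4)=(1/\ell,1/\ell,2\gamma\ell)\,.
\end{gather*}
Then $C_2=\gamma b$ and $C_3=C_4=\gamma$. The inflow $\gamma b$ can therefore be served in free flow, and $b\in\Lambda_\gamma$. The inflow $\gamma a$ can be sent entirely to off-ramp $3$ with $x=\gamma(a,b,a,0)$. Hence $J_\gamma(a)\le2$.

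Let $f$ be order-preserving. Lemma~\ref{lem:eq} gives $b\le s_2(\rho^b_2)$, and so $\rho_2^a\le\rho_2^b\le\gamma-b$. At $\rho^a$, the flow into off-ramp $3$ is then at most $(\gamma-b)/V$. The flow into off-ramp $4$ is at least $(2b-\gamma)/V>0$. Thus $J^f(a)\ge\ell(2b-\gamma)/V$, and $\ell$ is arbitrary.
\end{proof}

Theorem~\ref{thm:upper} will show that this effect disappears at $\gamma=2$. The next constructions withstand much larger widenings.

\subsection{Three-layer networks}

A \emph{scenario system} consists of a number $\mu>0$ and finite sets of sources, exits, types, and roads. Each road has a source, an exit, and a type. Let $\K$ be the set of types, $\E_{r,k}$ the set of roads with source $r$ and type $k$, and $S_k:=\{r:\E_{r,k}\ne\emptyset\}$. We require that roads of the same type have distinct exits, and that $|\E_{r,k}|\ge1/\mu$ for all $r\in S_k$.

Given $\gamma$, the associated \emph{three-layer network} is built as follows, ignoring sources and exits without roads. Each source $r$ is an on-ramp ending at a junction of its own. Each exit is an off-ramp starting at a junction of its own. Each road is a cell from the junction of its source to that of its exit. All roads and off-ramps are identical, with
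\[
d_i(\rho_i)=\rho_i\,,\qquad s_i(\rho_i)=2\gamma\mu-\rho_i\,,\qquad C_i=\gamma\mu\,.
\]
On-ramp $r$ has $v_r=|\E_r^+|$ and uniform turning preferences, so that $R_{re}d_r(\rho_r)=\rho_r$. This network is acyclic and merge-diverge, and every route consists of three cells.

\emph{Scenario $k$} is the inflow vector $\one_{S_k}$, and we write $\rho^k$ for the corresponding equilibrium in Lemma~\ref{lem:eq}. If each $r\in S_k$ splits an inflow $\gamma$ evenly over $\E_{r,k}$, no road or off-ramp carries more than $\gamma\mu$. Taking all volumes equal to the throughputs gives
\begin{equation}\label{eq:opt}
J_\gamma(\one_{S_k})\le3|S_k|\,.
\end{equation}

These networks are easy to control when monotonicity is not required. The following is proved in Appendix~\ref{app:free}.

\begin{proposition}\label{prop:free}
On every three-layer network with $\gamma\ge2$ there is a feedback such that, for all $\lambda\in\Lambda_\gamma$, every solution converges to an equilibrium of cost at most $\frac32J_\gamma(\lambda)$.
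\end{proposition}

\subsection{Monotone feedback}

The next lemma states that a monotone junction cannot switch between two sets of roads without leaving one of them occupied.

\begin{lemma}\label{lem:switch}
Consider a monotone feedback on a three-layer network, and an on-ramp $r$. Let $\rho$ and $\rho'$ be equilibria for inflow vectors with $\lambda_r=\lambda'_r=1$, and put $h_e:=f_{re}(\rho)$ and $h'_e:=f_{re}(\rho')$. Then, for all $A,A'\subseteq\E_r^+$,
\[
\rho'(A)+\rho(A')\ge h(A)+h'(A')-1\,.
\]
\end{lemma}
\begin{proof}
By symmetry, assume that $\rho_r\le\rho'_r$. Let $I:=\{e\in\E_r^+:\rho_e>\rho'_e\}$ and $I^c:=\E_r^+\setminus I$. Consider the function
\[
F:=\sum_{e\in I}\fin_e=\fout_r-\sum_{e\in I^c}\fin_e\,.
\]
By \eqref{eq:mono}, the first expression is nondecreasing in every coordinate outside $I$, and the second is nonincreasing in every coordinate outside $I^c\cup\{r\}$. Hence $F$ does not depend on the coordinates outside $\E_r^+\cup\{r\}$. Passing from $\rho$ to $\rho'$ lowers the coordinates in $I$ and does not lower those in $I^c\cup\{r\}$. It follows that $h(I)=F(\rho)\le F(\rho')=h'(I)$. Since $h'(\E_r^+)=1$, this gives $h(I)+h'(I^c)\le1$.

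At an equilibrium, the flow through a road is at most its volume. Thus $\rho'_e\ge\rho_e\ge h_e$ on $I^c$, and $\rho_e\ge\rho'_e\ge h'_e$ on $I$. Therefore
\[
\rho'(A)+\rho(A')\ge h(A\cap I^c)+h'(A'\cap I)\ge h(A)-h(I)+h'(A')-h'(I^c)\,,
\]
and the claim follows.
\end{proof}

We need a system in which a typical source belongs to very many scenarios, and in which each scenario has to use roads of its own type. It is constructed in Appendix~\ref{app:dense}.

\begin{lemma}\label{lem:dense}
Let $L\ge2$ and $m$ be integers with $\beta:=\exp(-m/(8L^4))\le1/2$. There is a scenario system with $(2L)^m$ sources, $(2L)^m$ exits, and $\mu=2^{1-m}$, such that
\begin{enumerate}
\item[(i)] $|\K|\ge(L/3)^m$, and all the sets $S_k$ have the same cardinality $S\ge L^m/2$;
\item[(ii)] for each $k\in\K$, the roads with source in $S_k$ and type other than $k$ reach at most $\beta(2L)^m$ exits.
\end{enumerate}
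\end{lemma}

\begin{theorem}\label{thm:lower}
For every $\eps\in(0,1)$ there are $c>0$ and $N_0$ with the following property. For all $N\ge N_0$ and $1\le\gamma\le N^c$, some three-layer network of size at most $N$ has
\[
\Pi_\gamma\ge N^{1-\eps}\,.
\]
\end{theorem}
\begin{proof}
Fix an integer $L$ with $L/6>(2L)^{1-\eps}$, and then $c>0$ with $(2L)^c<\exp(1/(8L^4))$. Let $m$ be the largest integer with $3(2L)^m\le N$. For large $N$ we have $\gamma\beta\le1/32$. The network given by Lemma~\ref{lem:dense} has size at most $N$. Consider any monotone feedback on it.

At $\rho^k$, the flow that leaves $S_k$ on roads of types other than $k$ must pass through the exits in Lemma~\ref{lem:dense}(ii). It is therefore at most
\[
\gamma\mu\,\beta(2L)^m=2\gamma\beta L^m\le S/8\,.
\]
Call $k$ \emph{good} for a source $r\in S_k$ if, at $\rho^k$, the flow from $r$ into $\E_{r,k}$ is at least $3/4$. Each $k$ is then good for at least $S/2$ sources. If two distinct types $k,l$ are good for $r$, Lemma~\ref{lem:switch} gives
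\begin{equation}\label{eq:pair}
\rho^l(\E_{r,k})+\rho^k(\E_{r,l})\ge1/2\,.
\end{equation}

Let $G_r$ be the number of types that are good for $r$, and let
\[
D:=|\K|S/(2L)^m\ge\tfrac12(L/6)^m\,.
\]
Then $\sum_rG_r\ge|\K|S/2$, so the mean of $G_r$ over all $(2L)^m$ sources is at least $D/2$, which exceeds $1$ for large $N$. Sum \eqref{eq:pair} over all $r$ and all unordered pairs of types that are good for $r$. Each term $\rho^k(\E_{r,l})$ occurs at most once, and the sets $\E_{r,l}$ are disjoint. By the Cauchy--Schwarz inequality,
\[
\sum_{k\in\K}\Psi(\rho^k)\ge\frac14\sum_rG_r(G_r-1)\ge\frac14\cdot\frac{|\K|S}{2}\Big(\frac D2-1\Big)\,.
\]
Some $k$ thus has $J^f(\one_{S_k})\ge S(D-2)/16$. By \eqref{eq:opt}, $\Pi_\gamma\ge(D-2)/48$. Since $N<3(2L)^{m+1}$, the choice of $L$ makes this at least $N^{1-\eps}$ for large $N$.
\end{proof}

\subsection{Order-preserving feedback}

As the proof of Lemma~\ref{lem:switch} shows, condition \eqref{eq:mono} forces a diverge to use local information only. An order-preserving feedback may observe the whole network. It still suffers a polynomial loss.

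\begin{theorem}\label{thm:op}
There is an absolute constant $c>0$ such that, for all large $N$ and all $1\le\gamma\le N^c$, some three-layer network of size at most $N$ has $\Pop_\gamma\ge N^c$.
\end{theorem}
\begin{proof}
We do not optimize the constants. Let $q:=2^{48}$, and let $m$ be the largest multiple of $16$ with $3\cdot2^{qm}\le N$. With $c:=2^{-51}$ we have $N^c=O(2^{m/8})$, so $\gamma\le2^{m/4}/2$ for large $N$.

At most $2^mq^{15m/16}$ words of $\{1,\dots,q\}^m$ agree with a given word in $m/16$ or more places. Greedy selection therefore yields a set $\K$ of at least $q^{m/16}2^{-m}=2^{2m}$ words, any two of which agree in fewer than $m/16$ places. Identify each word with its graph, a set of $m$ positions out of $qm$.

Sources and exits are two copies of $\{0,1\}^{qm}$. Let $S_k$ consist of the strings that vanish on $k$, so that $|S_k|=S:=2^{qm-m}$. Join each $r\in S_k$, by roads of type $k$, to the $2^m$ exits that agree with $r$ outside $k$. This is a scenario system with $\mu=2^{-m}$. Let $\E^k$ be the set of roads of type $k$.

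Fix $k\ne l$ and let $T:=S_k\cap S_l$, so that $|T|\ge2^{-m}S$. A road from $T$ of any third type ends at a string with at most $m/8$ ones on $k\cup l$. The number of such strings is at most
\[
|T|\sum_{i\le m/8}\binom{2m}{i}\le|T|\,16^{m/8}(17/16)^{2m}\le|T|\,2^{3m/4}\,.
\]
The corresponding off-ramps have total capacity at most $\gamma2^{-m/4}|T|\le|T|/2$. At the equilibrium for the inflow $\one_T$, the roads in $\E^k\cup\E^l$ therefore carry a flow of at least $|T|/2$, and hold at least that volume. By Lemma~\ref{lem:eq}, this equilibrium lies below both $\rho^k$ and $\rho^l$. Hence
\[
\rho^l(\E^k)+\rho^k(\E^l)\ge2^{-m-1}S\,.
\]
Summing over unordered pairs shows that some $k$ has $\Psi(\rho^k)\ge(|\K|-1)2^{-m-2}S$. By \eqref{eq:opt}, $\Pop_\gamma\ge(2^m-1)/12$, which exceeds $N^c$ for large $N$.
\end{proof}

\section{Synthesis of monotone feedback}
\label{sec:upper}

We now show that the threshold in Proposition~\ref{prop:two} and the exponent in Theorem~\ref{thm:lower} are optimal. The networks in this section may contain cycles.

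We say that $\xi\in\RR_+^\E$ \emph{carries} $\lambda$ if some routing $y$ of $\lambda$ satisfies
\begin{equation}\label{eq:carry}
y_{ij}\le R_{ij}v_i\xi_i\,,\qquad h_j\le C_j/2\ \ (j\notin\R)\,,\qquad h_o\le v_o\xi_o\ \ (o\in\R^o)\,.
\end{equation}
The next result reduces the synthesis to a static problem: for each budget, find one vector of volumes that carries all the inflows whose optimal cost is within that budget.

\begin{proposition}\label{prop:pressure}
Let $\gamma\ge2$ and $\alpha>0$. Suppose that for each $T>0$ there is a vector $\xi(T)\le B/2$, with $\Psi(\xi(T))\le\alpha T$, that carries every $\lambda$ with $J_\gamma(\lambda)\le T$. Then there is a monotone feedback such that
\[
\limsup_{t\to\infty}\Psi(\rho(t))\le10\,\alpha\,J_\gamma(\lambda)\qquad\text{for all }\lambda\in\Lambda_\gamma\text{ and }\rho(0)\in\X\,.
\]
\end{proposition}
\begin{proof}
\emph{Pressures.} Let $\bar J>0$ be an upper bound for $J_\gamma$ on $\Lambda_\gamma$. Since $s_j(B_j/2)>C_j/2$, we can fix $\delta\in(0,\alpha/n]$ with $s_j(B_j/2+2\delta\bar J)>C_j/2$ for all $j\notin\R$. Define $X:\RR_+\to\RR_+^\E$ by $X(0)=0$,
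\[
X_i(2^k):=\delta2^k+\sup_{l\in\ZZ,\ l\le k+1}\xi_i(2^l)\,,\qquad k\in\ZZ\,,
\]
and linear interpolation. Then:
\begin{enumerate}
\item[(a)] $\Psi(X(p))\le5\alpha p$ for all $p$, because $\sum_{l\le k+1}2^l=4\cdot2^k$;
\item[(b)] $X(p)$ carries every $\lambda$ with $J_\gamma(\lambda)\le p$, because $X(p)\ge\xi(2^{k+1})$ for $p\in[2^k,2^{k+1}]$;
\item[(c)] $s_j(X_j(p))>C_j/2$ for $p\le2\bar J$ and $j\notin\R$, because $X_j(p)\le B_j/2+\delta p$.
\end{enumerate}
Each $X_i$ is continuous, with slopes at least $\delta$. The \emph{pressure} $p_i:=X_i^{-1}(\rho_i)$ is thus an increasing Lipschitz function of $\rho_i$.

\emph{The feedback.} Let $\eta:=2^{1/(2n+1)}$, and choose $K$ with $K(1-1/\eta)\ge5\alpha\max_iv_i$. For each turn, put
\[
\varphi_{ij}(\rho_i,q):=\min\{R_{ij}v_i\rho_i,\ K(p_i-q)^+\}\,.
\]
For $j\notin\R$, let $q_j$ be the least $q\ge p_j$ with $\sum_i\varphi_{ij}(\rho_i,q)\le s_j(\rho_j)$. Set $f_{ij}(\rho):=\varphi_{ij}(\rho_i,q_j)$. Then \eqref{eq:adm} holds, and
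\[
\fin_j=\min\Big\{s_j(\rho_j),\ \sum\nolimits_i\varphi_{ij}(\rho_i,p_j)\Big\}\,,
\]
with $\fin_j=s_j(\rho_j)$ whenever $q_j>p_j$. So $\fin_j$ is Lipschitz, and is nondecreasing in every coordinate other than $\rho_j$. Since $q_j$ is nondecreasing in every coordinate, $f_{ij}$ is nonincreasing in every coordinate other than $\rho_i$. This proves \eqref{eq:mono}.

To see that each $f_{ij}$ is Lipschitz, fix $j$ and raise one coordinate $\rho_l$ by $\Delta$. The flows $f_{ij}$ with $i\ne l$ do not increase. For a constant $\kappa$, the flow $f_{lj}$, if present, increases by at most $\kappa\Delta$, and the sum $\fin_j$ changes by at most $\kappa\Delta$. Hence each of these flows changes by at most $2\kappa\Delta$.

\emph{A cut estimate.} Let $T\in(0,\bar J]$ and $J_\gamma(\lambda)\le T$. We claim that
\begin{equation}\label{eq:sub}
g(\rho)\ge0\quad\Longrightarrow\quad\rho\le X(2T)\,.
\end{equation}
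Suppose that some $p_i$ exceeds $2T$. Form a graph with a vertex $i$ labelled $p_i$ for each cell, a vertex $j^-$ labelled $q_j$ for each $j\notin\R$, and a sink labelled $0$. Its arcs are $i\to j^-$ for each turn, $j^-\to j$ for each $j\notin\R$, and one arc from each off-ramp to the sink. The feedback at $\rho$ defines flows on these arcs. So does a routing $y$ that satisfies \eqref{eq:carry} for $X(T)$, which exists by (b).

There are at most $2n$ nonzero labels. One of the $2n+1$ intervals $(\eta^kT,\eta^{k+1}T)$, $0\le k\le2n$, therefore contains none of them. Call a vertex \emph{high} or \emph{low} according to the side of this interval on which its label lies. The feedback sends no flow from a low vertex to a high one, because $q_j\ge p_j$ and because $f_{ij}=0$ when $q_j\ge p_i$. On each arc from a high vertex to a low one, it sends strictly more than $y$ does:
\begin{itemize}
\item On $i\to j^-$, (a) gives $K(p_i-q_j)\ge K(1-1/\eta)p_i\ge v_i\rho_i$. Hence $f_{ij}=R_{ij}v_i\rho_i>R_{ij}v_iX_i(T)\ge y_{ij}$.
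\item On $j^-\to j$, we have $q_j>p_j$ and $p_j\le2T$. Hence $\fin_j=s_j(\rho_j)>C_j/2\ge h_j$, by (c).
\item On the arc from an off-ramp $o$ to the sink, $v_o\rho_o>v_oX_o(T)\ge h_o$.
\end{itemize}
At least one such arc exists, since some cell is high and every cell has a path to the sink. The routing $y$ sends across these arcs at least the total inflow of the high on-ramps. The sum of $g_i(\rho)$ over the high cells is therefore negative, which proves \eqref{eq:sub}.

\emph{Conclusion.} The solution from the empty state is nondecreasing, so $g\ge0$ along it, and it is bounded by \eqref{eq:sub}. Since $\ell_1$ distances do not increase, every solution is bounded. Let $\Omega$ be the $\omega$-limit set of a solution, and let $\bar\rho\in\X$ be its entrywise supremum. The semiflow $\phi_t$ of \eqref{eq:ode} preserves order and maps $\Omega$ onto itself. Hence $\phi_t(\bar\rho)\ge\bar\rho$ for all $t\ge0$, and so $g(\bar\rho)\ge0$. By \eqref{eq:sub} and (a), $\Psi\le10\alpha T$ on $\Omega$. Take $T=J_\gamma(\lambda)$ if this is positive, and let $T\to0$ otherwise.
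\end{proof}

Allotting the whole budget to every cell gives $\alpha=n$. The next lemma, proved in Appendix~\ref{app:sparse}, makes it possible to pay per junction instead of per cell.

\begin{lemma}\label{lem:sparse}
Consider a directed multigraph with a sink and $N$ other vertices, finite capacities $u_e\ge0$, and unit costs $c_e>0$. Assume that every vertex reaches the sink along arcs of positive capacity. For all $T>0$ and $\eps\in(0,1)$, there are capacities $0\le z\le u$ with
\[
\sum\nolimits_ec_ez_e\le6NT/\eps
\]
and the following property. If a vector $b\ge0$ of vertex inflows can be sent to the sink within $u$ at cost at most $T$, then $(1-\eps)b$ can be sent to the sink within $z$.
\end{lemma}

\begin{theorem}\label{thm:upper}
\begin{enumerate}
\item[(i)] For $\gamma\ge2$, every network with $n$ cells has $\Pi_\gamma\le10n$.
\item[(ii)] For $\gamma>2$, every merge-diverge network of size $N$ has $\Pi_\gamma\le260N\gamma/(\gamma-2)$.
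\end{enumerate}
In both cases, one monotone feedback achieves the stated ratio from every initial state.
\end{theorem}
\begin{proof}
For (i), take $\xi_i(T):=\min\{T,B_i/2\}$. By \eqref{eq:bench}, Proposition~\ref{prop:pressure} applies with $\alpha=n$.

For (ii), first let $2<\gamma\le4$ and $\eps:=1-2/\gamma\le1/2$. Give each on-ramp its own tail vertex, and take the head of the off-ramps as the sink. The cells are now the arcs of a graph with $N$ other vertices. Let $c_j:=1/v_j$ and $\bar x_i:=\min\{T,B_i/\gamma\}$, and put
\[
u_j:=\begin{cases}
v_jT&\text{if $j$ is an on-ramp,}\\
C_j/\gamma&\text{if $j$ leaves a merge,}\\
\min\{C_j/\gamma,\ R_{ij}v_i\bar x_i\}&\text{if $j$ leaves a diverge with incoming cell $i$.}
\end{cases}
\]
Every vertex reaches the sink along arcs of positive capacity, by the assumption on turns. With $z$ from Lemma~\ref{lem:sparse}, define
\[
\xi_i(T):=\frac\gamma2\cdot\begin{cases}\max\{z_i/v_i,\ \bar x_i\}&\text{if $i$ enters a diverge,}\\ z_i/v_i&\text{otherwise.}\end{cases}
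\]
Since $C_i<v_iB_i$ for $i\notin\R$, we have $\xi(T)\le B/2$. At most $N$ cells enter a diverge, so
\[
\Psi(\xi(T))\le2(6NT/\eps+NT)\le13NT/\eps\,.
\]

Let $J_\gamma(\lambda)\le T$. By \eqref{eq:bench}, the optimal throughputs send $\lambda$ to the sink within $u$ at cost at most $T$. Since $1/(1-\eps)=\gamma/2$, there is a flow $h\le\frac\gamma2z$ that sends $\lambda$ to the sink. Put $y_{ij}:=h_i$ at merges and $y_{ij}:=h_j$ at diverges. For every cell $h_i\le v_i\xi_i(T)$, which gives \eqref{eq:carry} at merges and off-ramps. At diverges, $h_j\le\frac\gamma2u_j\le R_{ij}v_i\xi_i(T)$. Also, $h_j\le C_j/2$ for $j\notin\R$. Thus $\xi(T)$ carries $\lambda$, and Proposition~\ref{prop:pressure} yields the ratio $130N\gamma/(\gamma-2)$.

For $\gamma>4$, use the feedback designed for $\gamma=4$. Its ratio is at most $260N$, because $J_\gamma\ge J_4$.
\end{proof}

Proposition~\ref{prop:two} and Theorems~\ref{thm:lower} and~\ref{thm:upper} give the following.

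\begin{corollary}
Let $P_\gamma(N)$ be the supremum of $\Pi_\gamma$ over merge-diverge networks of size at most $N$. If $1\le\gamma<2$, then $P_\gamma(N)=+\infty$ for all $N\ge3$. If $\gamma>2$, then
\[
\lim_{N\to\infty}\frac{\log P_\gamma(N)}{\log N}=1\,.
\]
\end{corollary}

\section{Conclusions}
\label{sec:concl}

We examined whether the optimal equilibria of \cite{LCRS} can be approached, without knowledge of the inflows, by a feedback that keeps the network monotone. On merge-diverge networks the worst-case loss is unbounded when roads are widened by a factor below two, and nearly linear in the size for every fixed factor above two. In the latter range, a suitably weighted back-pressure rule is optimal among monotone feedbacks up to a subpolynomial factor, in the worst case.

Several questions remain. For order-preserving feedback, Theorems~\ref{thm:op} and~\ref{thm:upper} leave the exponent between a very small constant and one. At $\gamma=2$, our upper bound depends on the number of cells. Finally, the three-layer networks have junctions of large degree, and we have not determined the price on planar networks or networks of bounded degree.

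\appendix
\section{Technical results}
\label{app}

\subsection{Proof of Proposition~\ref{prop:free}}
\label{app:free}

In a three-layer network, $\Lambda_\gamma$ consists of the inflows that can be split over the roads with at most $\mu$ reaching each exit. Roads and off-ramps hold at least their throughputs, so $J_\gamma(\lambda)\ge2\|\lambda\|_1$.

Let $\Lambda':=\frac32\Lambda_\gamma$. Triangulate $\Lambda'$, choose a splitting at each vertex, and interpolate. This gives Lipschitz functions $h_e:\Lambda'\to\RR_+$ that split each $\lambda\in\Lambda'$ over the roads with at most $1.5\mu$ reaching each exit. Let $\pi$ be the Euclidean projection onto $\Lambda'$. Lowering a coordinate of a point of $\Lambda'$ towards zero keeps it in $\Lambda'$, so $\pi(x)\le x$ for all $x\ge0$.

Let $\rho_\R$ be the vector of on-ramp volumes, and $Y_o$ the total volume on the roads with exit $o$. For a road $e$ from $r$ to $o$, set
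\[
f_{re}:=\min\{h_e(\pi(\rho_\R)),\ s_e(\rho_e)\}\,,\qquad f_{eo}:=\rho_e\min\{1,\ s_o(\rho_o)/Y_o\}\,,
\]
with $f_{eo}=0$ if $Y_o=0$. These functions are Lipschitz and satisfy \eqref{eq:adm}.

Since $\dot\rho_o\le2\gamma\mu-2\rho_o$ and $\gamma\ge2$, eventually $s_o(\rho_o)\ge1.9\mu$. From then on $\dot Y_o\le1.5\mu-\min\{Y_o,1.9\mu\}$, so eventually $Y_o\le1.6\mu$. After that time no supply constraint is active, and $\dot\rho_\R=\lambda-\pi(\rho_\R)$. Projections onto convex sets are firmly nonexpansive and $\pi(\lambda)=\lambda$, so
\[
\frac{\mathrm d}{\mathrm dt}\|\rho_\R-\lambda\|^2\le-2\|\pi(\rho_\R)-\lambda\|^2\,.
\]
Suppose that $\pi(\rho_\R)=\lambda$. Then $\rho_\R\ge\lambda$. Moreover, $\langle\rho_\R-\lambda,\one\rangle\le0$, because $\lambda+\delta\one\in\Lambda'$ for small $\delta>0$. The right-hand side above thus vanishes only at $\rho_\R=\lambda$, and so $\rho_\R\to\lambda$. The volumes of roads and off-ramps then converge to their throughputs. The limit has cost $3\|\lambda\|_1\le\frac32J_\gamma(\lambda)$. \qed

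\subsection{Proof of Lemma~\ref{lem:dense}}
\label{app:dense}

Let $Q:=\{0,\dots,L-1\}^m$ and $Q':=\{0,\dots,2L-1\}^m$. For $u\in Q$, $\zeta\in\{0,1\}^m$, and $\omega\in Q'$, define the centered vectors
\[
\bar u:=u-\tfrac{L-1}2\one\,,\qquad\bar\zeta:=\zeta-\tfrac12\one\,,\qquad\bar\omega:=\omega-\tfrac{2L-1}2\one\,.
\]
The mean of $\|\bar u\|^2$ over $Q$ is $M:=m(L^2-1)/12$. The mean of $\|\bar\omega\|^2$ over $Q'$ is $4M+m/4$. Put
\[
A:=\{u\in Q:\|\bar u\|^2\le M+m/16\}\,,\qquad O:=\{\omega\in Q':\|\bar\omega\|^2\le4M\}\,.
\]
By Hoeffding's inequality \cite{Hoeffding}, a sum of $m$ independent variables with values in $[0,b]$ deviates from its mean by $\theta$ or more in a given direction with probability at most $\exp(-2\theta^2/(mb^2))$. Taking $(\theta,b)=(m/16,L^2/4)$ and $(\theta,b)=(m/4,L^2)$ gives
\[
|A|\ge(1-\beta)L^m\ge L^m/2\,,\qquad|O|\le\beta(2L)^m\,.
\]

Let $\Phi:=\{x\in\ZZ^m:\|x\|^2-\|x\|_1<m/2\}$. This set is symmetric and contains $0$, and
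\[
|\Phi|\le2^{m/2}\Big(\sum_{a\in\ZZ}2^{|a|-a^2}\Big)^m\le(4\sqrt2)^m\le6^m\,.
\]
Sources and exits are two copies of $\Gamma:=(\ZZ/2L\ZZ)^m$. Let $\K\subseteq\Gamma$ be maximal subject to no difference of two distinct elements being congruent to a member of $\Phi$. Then $\K+\Phi$ covers $\Gamma$, so $|\K|\ge(L/3)^m$.

For all $l\in\K$, $u\in A$, and $\zeta\in\{0,1\}^m$ with $\langle\bar u,\bar\zeta\rangle\le0$, create a road of type $l$ from $l+u$ to $l+2u+\zeta$. The map $(u,\zeta)\mapsto2u+\zeta$ is injective into $Q'$, so roads of the same type have distinct exits. By the symmetry $\bar\zeta\mapsto-\bar\zeta$, at least $2^{m-1}=1/\mu$ vectors $\zeta$ qualify for each $u$. Hence we have a scenario system with $S_l=l+A$, and (i) holds.

For (ii), take a road $(l,u,\zeta)$ whose source lies in $S_k$, with $k\ne l$. Then $l+u=k+u'$ in $\Gamma$ for some $u'\in A$. The integer vector $x:=u'-u$ is congruent to $l-k$, so $x\notin\Phi$. The exit of the road is $k+\omega$, where $\omega:=u+u'+\zeta\in Q'$ and $\bar\omega=\bar u+\bar u'+\bar\zeta$. By the parallelogram law,
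\begin{align*}
\|\bar\omega\|^2&=2\|\bar u\|^2+2\|\bar u'\|^2-\|x\|^2+4\langle\bar u,\bar\zeta\rangle+2\langle x,\bar\zeta\rangle+m/4\\
&\le4M+m/2-\big(\|x\|^2-\|x\|_1\big)\ \le\ 4M\,.
\end{align*}
All such roads therefore end in $k+O$, which proves (ii). \qed

\subsection{Proof of Lemma~\ref{lem:sparse}}
\label{app:sparse}

Throughout, $U$ and $W$ are nonempty sets of non-sink vertices, and $\partial U$ is the set of arcs leaving $U$. By the max-flow min-cut theorem, the required routing property amounts to $z(\partial U)\ge(1-\eps)b(U)$ for all $U$.

Let $a$ range over the integer powers of two. Let $u^a_e:=u_e$ if $c_e\le T/(\eps a)$, and $u_e^a:=0$ otherwise. Define
\[
m_a(U):=\min_{W\supseteq U}u^a(\partial W)\,,\qquad r_a(U):=\min\{2a,\ m_a(U)\}\,.
\]
Both are nondecreasing in $U$, and $m_a$ is nonincreasing in $a$. We write $v$ for the singleton $\{v\}$.

\emph{One scale.} Among the vectors $0\le z\le u^a$ with $z(\partial U)\ge r_a(U)$ for all $U$, a family that contains $u^a$, let $z^a$ have the least sum of entries. We claim that
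\begin{equation}\label{eq:deg}
z^a(\partial v)=r_a(v)\qquad\text{for every non-sink vertex }v\,.
\end{equation}
This is a capacitated form of \cite[Lemma~12]{BCDW}. Every $U\ni v$ has $z^a(\partial U)\ge r_a(v)$, so there is an acyclic flow $h\le z^a$ of value $r_a(v)$ from $v$ to the sink. Let $z'$ equal $h$ on $\partial v$ and $z^a$ elsewhere, so that $h\le z'\le z^a$. By minimality, it suffices to show that $z'(\partial U)\ge r_a(U)$ for all $U$.

This is clear if $v\notin U$. If $v\in U$, then $z'(\partial U)\ge r_a(v)$, which settles the case $r_a(v)=2a$. Otherwise, pick $W\ni v$ with $u^a(\partial W)=r_a(v)$. Then $h=z'=z^a=u^a$ on $\partial W$, and $z'(\partial(U\cap W))\ge r_a(v)=z'(\partial W)$. Submodularity of cuts gives
\[
z'(\partial U)\ge z'(\partial(U\cup W))=z^a(\partial(U\cup W))\ge r_a(U)\,.
\]
The equality holds because every arc from $v$ that leaves $U\cup W$ lies in $\partial W$. This proves \eqref{eq:deg}.

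\emph{Combining the scales.} Let $a_v$ be the largest $a$ with $m_a(v)\ge2a$. It exists because $u^a=u$ for small $a$ and $u^a=0$ for large $a$. For an arc $e$ with tail $v$, put $z_e:=\max_{a\ge a_v}z^a_e$. Arcs leaving the sink get $z_e:=0$. For $a\ge2a_v$ we have $r_a(v)\le m_{2a_v}(v)<4a_v$. By \eqref{eq:deg},
\[
\sum_{e\in\partial v}c_ez_e\le\sum_{a\ge a_v}\frac{T\,r_a(v)}{\eps a}\le\frac T\eps\Big(2+\sum_{a\ge2a_v}\frac{4a_v}a\Big)=\frac{6T}\eps\,,
\]
which gives the cost bound.

Next, $z(\partial U)\ge r_a(U)$ for all $a$ and $U$. Indeed, let $a^*:=\max_{v\in U}a_v$. If $a\ge a^*$, then $z\ge z^a$ on $\partial U$. If $a<a^*$, then $z(\partial U)\ge r_{a^*}(U)=2a^*\ge r_a(U)$.

\emph{Routing.} Let a flow $h\le u$ of cost at most $T$ send $b$ to the sink. Given $U$ with $b(U)>0$, choose $a$ with $a\le b(U)\le2a$. The arcs with $c_e>T/(\eps a)$ carry at most $\eps a$ in total. For every $W\supseteq U$, therefore,
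\[
u^a(\partial W)\ge h(\partial W)-\eps a\ge(1-\eps)b(U)\,.
\]
Hence $z(\partial U)\ge r_a(U)\ge(1-\eps)b(U)$. \qed

\end{document}
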